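\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbf X}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Nm}{\mathcal N}
\newcommand{\id}{\mathrm{id}}

\title{$\tilde{\mathcal O}(N^{3/4})$ Terms Represent Every Continuous Anti-symmetric Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fermionic wave function can be written as a sum of $K$ fixed anti-symmetric (AS) functions with continuous symmetric coefficients. For $N$ particles in $\R^d$, \citet{ye} proved that $K=dN+1$ terms represent every continuous AS function exactly. We prove the same statement with $K=\mathcal O(N^{3/4}\log^2N)$ in every fixed dimension, a saving of a power of $N$. The proof is topological: a Hopf invariant transports a relation satisfied by the sign bundle of $N^{3/4}$ particles to all $N$ particles. It establishes the existence of the basis, but gives no fast algorithm to evaluate it.
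\end{abstract}

\section{Introduction}

Exchanging two identical fermions reverses the sign of their wave function, and every trial function for the many-electron Schr\"odinger equation has to obey this rule. Neural wave functions usually enforce it with determinants \citep{pfau,hermann}. Symmetric functions are much easier to parametrize, so it is natural to ask how many anti-symmetric building blocks a universal model needs.

On the line one block is enough, because particles cannot change order without colliding \citep{hutter}. In higher dimension, \citet{chen} used $\mathcal O(N^2)$ Vandermonde determinants of one-dimensional projections. \citet{ye} reduced their number to $dN+1$. They deduced that every anti-symmetric continuous (ASC) function equals $\sum_{k=1}^{dN+1}f_kg_k$, where the $f_k$ are fixed AS functions and the $g_k$ are continuous and symmetric. The count was lowered to $(d-1)N+1$ \citep{frames,dlm}, and \citet{fu} observed that two functions suffice in the plane. For $d\ge3$, the published bounds known to us are all linear in $N$.

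We show that $\tilde{\mathcal O}(N^{3/4})$ terms suffice for every fixed $d$, where the tilde suppresses logarithms. The rest of the theorem of \citet{ye} is retained: the representation is exact, it holds on all of $\R^{N\times d}$, and the $f_k$ do not depend on the target. The bound also applies to the Fermi Sets architecture of \citet{fu}, when general AS factors are allowed.

\section{Preliminary}

A configuration is a matrix $\X\in\R^{N\times d}$ whose rows $X_1,\dots,X_N$ are the positions of the particles. We assume $N\ge2$.

\paragraph{Anti-Symmetry.}
A real or complex function $\Psi$ is AS if permuting the rows of $\X$ multiplies $\Psi(\X)$ by the sign of the permutation. It is symmetric if its value is unchanged. Every AS function vanishes on the collision set
\[
\Omega=\{\X: X_i=X_j\text{ for some }i\ne j\}.
\]

\paragraph{The sign bundle.}
Let $B_N=(\R^{N\times d}\setminus\Omega)/\Sigma_N$ be the space of unordered configurations of distinct points. The sign character of the symmetric group $\Sigma_N$ defines a real line bundle $L$ on $B_N$. Its continuous sections are exactly the real ASC functions on $\R^{N\times d}\setminus\Omega$. Hence $K$ such functions without a common zero are the same as a nowhere zero section of the $K$-fold direct sum $KL$.

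\paragraph{Representing ASC Functions.}
The function $\prod_{i<j}y^\top(X_i-X_j)$ used by \citet{ye} is nonzero exactly where projection onto $y$ orders the particles. Their basis therefore covers $B_N$ by open sets on which the particles can be ordered continuously. The least size of such a cover is the Schwarz genus, recently computed by \citet{baris}. It equals $(d-1)(N-1)+1$ when $N$ is a prime power, so better orderings cannot remove the linear growth. An AS function, however, needs only the parity of an ordering. This leads to the question:

\emph{Can a universal basis in dimension $d\ge3$ have only $\mathcal O(N^{1-\delta})$ elements, for a fixed $\delta>0$?}

\section{$\tilde{\mathcal O}(N^{3/4})$-Term Continuous Anti-symmetric Representation}

\paragraph{AS basis.}
The following lemma replaces the support set lemma of \citet{ye}.

\begin{lemma}[Small Support Set]\label{support}
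For every $d$ there is a constant $C_d=2^{\mathcal O(d)}$ with the following property. For all $N\ge2$, there are $K\le C_dN^{3/4}\log^2N$ smooth real AS functions $\tilde f_1,\dots,\tilde f_K$ on $\R^{N\times d}\setminus\Omega$ with no common zero.
\end{lemma}

The proof occupies Appendix~\ref{app}, and we outline it here. The stable obstruction to a nowhere zero section of $KL$ is the power $a^K$ of the cohomotopy Euler class $a$ of $L$. We treat it in three steps.
\begin{enumerate}
\item On configurations of $2j$ particles, the bundle $pL$ is orientable for the mod $4$ Moore spectrum for some $p=\mathcal O(j^{2/3})$.
\item The Hopf invariant of this orientation extends from $2j$ particles to $N$ particles. With suitable coefficients, it gives a relation $a^k\cdot a^{p+1}=a^k\cdot e$, where $k=\mathcal O(j)$ and $e$ vanishes on the $j$-skeleton. The factor $a^k$ occurs on both sides, so it is paid for only once when the relation is iterated. As a result, $a^s$ is divisible by $2$ for some $s=\mathcal O(j+pN/j)$. Taking $j\approx N^{3/4}$ gives $s=\mathcal O(N^{3/4})$.
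\item One factor of $\log N$ turns divisibility into vanishing. A second turns stable vanishing into an actual section.
\end{enumerate}

\paragraph{Continuous anti-symmetric ansatz.}
We keep the ansatz
\begin{equation}\label{ansatz}
\phi(\X)=\sum_{k=1}^Kf_k(\X)g_k(\X),
\end{equation}
in which only the symmetric factors $g_k$ are adapted to the target.

\begin{theorem}[Continuous Universality with Few Terms]\label{main}
For every $d\ge1$ and $N\ge2$, there are
\[
K\le C_d\,N^{3/4}\log^2N
\]
AS functions $f_1,\dots,f_K:\R^{N\times d}\to[-1,1]$, smooth outside $\Omega$, with the following property. For every real or complex ASC function $\Psi$, there are continuous symmetric functions $g_1,\dots,g_K$ on $\R^{N\times d}$ for which \eqref{ansatz} equals $\Psi$ everywhere.
\end{theorem}

\begin{proof}
Given Lemma~\ref{support}, we can use the normalization argument of \citet{ye}. Put $f_k=\tilde f_k/(\sum_l\tilde f_l^2)^{1/2}$ outside $\Omega$ and $f_k=0$ on $\Omega$. Let $g_k=f_k\Psi$. This function is symmetric, and it is continuous outside $\Omega$. It is continuous at points of $\Omega$ because $|g_k|\le|\Psi|$ and $\Psi$ vanishes there. Finally, $\sum_kf_kg_k=(\sum_kf_k^2)\Psi=\Psi$ both on and off $\Omega$.
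\end{proof}

\paragraph{Representation via continuous factors.}
As in \citet{ye}, the $f_k$ are discontinuous at collisions. Fermi Sets require continuous AS factors and ask for uniform approximation instead of equality. The same number of terms suffices in that setting.

\begin{corollary}
With $K$ as in Theorem~\ref{main}, there are ASC functions $F_1,\dots,F_K$ such that every ASC function is a limit, uniformly on compact sets, of sums $\sum_kF_kG_k$ with $G_k$ continuous and symmetric.
\end{corollary}

\begin{proof}
Let $\delta(\X)=\min_{i\ne j}\|X_i-X_j\|$, and put $F_k=\delta f_k$ and $G_k=g_k/\max(\delta,\epsilon)$. Then $\sum_kF_kG_k=\min(1,\delta/\epsilon)\Psi$. The error is supported on $\{\delta\le\epsilon\}$ and bounded by $|\Psi|$. Since $\Psi$ vanishes on $\Omega$, the error tends to zero uniformly on compact sets as $\epsilon\to0$.
\end{proof}

\paragraph{Computation of the construction.}
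Our basis comes from obstruction theory. We have no formula for it and no bound on its evaluation time, and the gain over $dN+1$ is asymptotic in $N$. The terms of \eqref{ansatz} need not be generalized Slater determinants, so we make no claim about the determinant count in the second theorem of \citet{ye}.

For $d\le3$, \citet{carleo} recently proved that two fixed complex factors suffice for approximation in the Sobolev norms $H^1$ and $H^2$. Their factors have common zeros outside $\Omega$, which those norms do not detect. An exact representation allows no such zeros, and Lemma~\ref{support} addresses this stronger requirement.

\section{Conclusion}

In fixed dimension, $\mathcal O(N^{3/4}\log^2N)$ fixed AS functions generate all ASC functions over the continuous symmetric functions. Parity is thus polynomially cheaper to encode than an ordering of the particles. We do not claim that the exponent $3/4$ is optimal. Finding the true growth rate, and finding an explicit basis of this size, are left open.

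\appendix
\section{Proof of Lemma~\ref{support}}\label{app}

For $d=1$ the Vandermonde determinant alone proves the lemma, so let $d\ge2$. We first fix notation and list the published facts that we use.

\paragraph{Twisted cohomotopy.}
A \emph{local system} on a space $Y$ is a functor from the $\infty$-groupoid of $Y$ to spectra, or equivalently a parametrized spectrum \citep{ms}. We write $h^i(Y,A;E)$ for cohomology with coefficients in a local system $E$. Thus $h^0(Y;E)$ consists of the homotopy classes of sections. Pointed spaces are identified with their suspension spectra when no confusion can arise.

A virtual vector bundle $\xi$ gives a local system of spheres $S^\xi$. If $\xi$ is an actual bundle, the inclusion $S^0\to S^\xi$ of $0$ and $\infty$ is its \emph{Euler class} $a_\xi\in h^0(Y;S^\xi)$. It vanishes if $\xi$ has a nowhere zero section. We put $a=a_L$, so that $a^s=a_{sL}$. Let $w:B_N\to\RP^\infty=BC_2$ classify $L$.

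\paragraph{Facts used.}
\begin{itemize}
\item[(F1)] $B_N$ has the homotopy type of a finite CW complex of dimension $(d-1)(N-1)\le dN$ \citep{bz}. Skeleta refer to such a model, and pairs are formed with mapping cylinders.

\item[(F2)] Adding a point far to the right defines a map $\mathrm{st}:B_{N-1}\to B_N$, which pulls $L$ back to $L$. For $2j\le N$ and $i\le j$, we have $H_i(B_N,B_{2j};\Z)=0$ \citep[Proposition A.1]{segal}.

\item[(F3)] Let $\sigma$ be the sign representation of $C_2$. The geometric fixed points of a genuine $C_2$-spectrum $W$ are $\Phi W=(S^{\infty\sigma}\wedge W)^{C_2}$. There is a symmetric monoidal norm functor $\Nm$ from spectra to genuine $C_2$-spectra. The underlying spectrum of $\Nm E$ is $E\wedge E$ with the swap action, and for a pointed space $Z$, $\Nm Z$ is the suspension spectrum of the $C_2$-space $Z\wedge Z$. There is a natural equivalence $E\simeq\Phi\Nm E$, which for spaces is induced by the diagonal \citep[\S2 and Appendix B]{hhr}.

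\item[(F4)] Let $M=S^1\cup_4D^2$ and $V=\Sigma^{-1}M$, with cofiber sequence
\[
S^0\xrightarrow{4}S^0\xrightarrow{\iota}V\xrightarrow{\beta}S^1 .
\]
There is a multiplication $\mu:V\wedge V\to V$ with two-sided unit $\iota$. Moreover, $4\,\id_V=0$, $\pi_1V=\Z/2$ and $\pi_2V=(\Z/2)^2$ \citep{at}.

\item[(F5)] Write $D_iE=(E^{\wedge i})_{h\Sigma_i}$ for the extended powers of a spectrum. Then $D_2(f+g)=D_2f+D_2g+\mathrm{pr}\circ(f\wedge g)\circ\mathrm{tr}$, where $\mathrm{tr}$ is the transfer and $\mathrm{pr}$ is the projection to homotopy orbits \citep[Chapter II, \S1]{bmms}.
\end{itemize}

\subsection{Splitting and torsion}

Part (a) of the next lemma is classical. We recall the transfer proof, which follows \citet{dold}; compare \citet{snaith}.

\begin{lemma}\label{split}
Let $1\le j\le N/2$.
\begin{itemize}
\item[(a)] The map $\Sigma^\infty_+B_{2j}\to\Sigma^\infty_+B_N$ has a left inverse.
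\item[(b)] Let $E$ be a local system on $B_N$. Assume that $E$ is constant, or that it is pulled back along $w$ and its homotopy groups are finite $2$-groups. Then a class in $h^0(B_N;E)$ that vanishes on $B_{2j}$ vanishes on the $j$-skeleton of $B_N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Summing over the $i$-element subsets of a configuration defines a transfer $\tau_{N,i}:\Sigma^\infty_+B_N\to\Sigma^\infty_+B_i$. A subset either omits or contains the added point, so
\[
\tau_{N,i}\circ\mathrm{st}=\tau_{N-1,i}+\mathrm{st}\circ\tau_{N-1,i-1}.
\]
Let $\bar B_i$ be the cofiber of $\Sigma^\infty_+B_{i-1}\to\Sigma^\infty_+B_i$, with $\bar B_0=S^0$. The projections $\bar\tau_{N,i}$ to $\bar B_i$ satisfy $\bar\tau_{N,i}\circ\mathrm{st}=\bar\tau_{N-1,i}$, and $\bar\tau_{N,N}$ is the quotient map. By induction on $N$, they give an equivalence $\Sigma^\infty_+B_N\simeq\bigvee_{i\le N}\bar B_i$. Under it, $\mathrm{st}$ is the inclusion of the summands with $i<N$.

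(b) The class lifts to $h^0(B_N,B_{2j};E)$. The quotients of the skeletal filtration of this group are subquotients of $H^i(B_N,B_{2j};\pi_iE)$. These vanish for $i\le j$ by (F2). In the twisted case we use that a finite abelian $2$-group with a $C_2$-action has a composition series of trivial modules $\Z/2$.
\end{proof}

\begin{lemma}\label{order}
Let $\nu_N=d+\lfloor\log_2(dN)\rfloor$. On $B_N$ we have
\[
2^{\nu_N}(L\otimes\mathbb C-1)=0\ \text{ in }K^0(B_N),
\qquad\text{and}\qquad 2^{\nu_N+1}a=0 .
\]
\end{lemma}

\begin{proof}
We first show that $2^{\nu_N}$ kills the stable map $\bar w:\Sigma^\infty_+B_N\to\Sigma^\infty\RP^\infty$ induced by $w$.

Let $Z=\RP^{2\lfloor d/2\rfloor}\supseteq\RP^{d-1}$. Its suspension spectrum is built from $\lfloor d/2\rfloor$ mod $2$ Moore spectra, each killed by $4$. Hence $2^d\id_Z=0$.

Suppose that $k\,\id_E=0$. By (F5),
\[
0=D_2(k\,\id_E)=k\,\id_{D_2E}+\tbinom k2\,\mathrm{pr}\circ\mathrm{tr}.
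\]
Since $k$ kills $E\wedge E$, doubling this identity gives $2k\,\id_{D_2E}=0$.

A Sylow $2$-subgroup $G$ of $\Sigma_i$ is a product of iterated wreath products of $C_2$. So $(Z^{\wedge i})_{hG}$ is a smash product of spectra $D_2\cdots D_2Z$, each with at most $\lfloor\log_2i\rfloor$ iterations. The transfer to $G$ followed by the projection multiplies the homology groups of $D_iZ$, which are $2$-groups, by an odd number. Thus $D_iZ$ is a retract of $(Z^{\wedge i})_{hG}$, and
\begin{equation}\label{exponent}
2^{d+\lfloor\log_2i\rfloor}\,\id_{D_iZ}=0\qquad(i\ge1).
\end{equation}

Let $r=\binom N2$. The lines spanned by the differences $X_i-X_j$ define a map $B_N\to(Z^r)_{h\Sigma_r}$. The target carries the tensor product $\Lambda$ of the $r$ tautological line bundles. It pulls back to $L$, because the nonzero vector $\bigotimes_{i<j}(X_i-X_j)$ changes by the sign of a permutation of the particles. Therefore $\bar w$ factors through
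\[
\Sigma^\infty_+(Z^r)_{h\Sigma_r}\simeq D_r(S^0\vee Z)\simeq\bigvee_{i=0}^rD_{r-i}S^0\wedge D_iZ .
\]
The summand $i=0$ contributes nothing, because $\Lambda$ is trivial on the copy of $B\Sigma_r$ at the base point of $Z^r$. The summands with $i>dN$ are $dN$-connected, so they contribute nothing by (F1). The others are killed by $2^{\nu_N}$, by \eqref{exponent}. Hence $2^{\nu_N}\bar w=0$.

It follows that $2^{\nu_N}$ kills the pullback of every reduced cohomology class of $\RP^\infty$, in every cohomology theory. This proves the first claim.

For the second, let $\kappa\in h^0(B_N;S^0)$ be the transfer of $1$ along the double cover defined by $L$. The class $2-\kappa$ is such a pullback, so $2^{\nu_N}(2-\kappa)=0$. The bundle $L$ is trivial on the double cover, so $\kappa a=0$ by the projection formula. Thus $2^{\nu_N+1}a=2^{\nu_N}(2-\kappa)a=0$.
\end{proof}

\subsection{Orientation modulo four}

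Let $T$ denote the swap of two smash factors. Part (a) below belongs to the known theory of Moore spectra \citep{at,oka}. We verify the form that we need.

\begin{lemma}\label{moore}
\leavevmode
\begin{itemize}
\item[(a)] We have $\beta\mu T=\beta\mu$, and $\mu T-\mu=c\circ(\beta\wedge\beta)$ for some $c\in\pi_2V$.
\item[(b)] In the cofiber sequence $S^0\xrightarrow{\Nm\iota}\Nm V\to Q\xrightarrow{b}S^1$ of $C_2$-spectra, the map $b$ is divisible by $2$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with (b). Filter $M\wedge M$ by
\[
S^1\wedge S^1\ \subset\ (M\wedge S^1)\cup(S^1\wedge M)\ \subset\ M\wedge M,
\]
and desuspend by $1+\sigma$. This gives a cofiber sequence
\[
S^\sigma\xrightarrow{\alpha}C_{2+}\wedge S^1\to Q\xrightarrow{\mathrm{top}}S^{1+\sigma}.
\]
Let $\nabla:C_{2+}\wedge S^1\to S^1$ be the fold map. The restriction of $b$ to $C_{2+}\wedge S^1$ is $\pm4\nabla$.

The same construction with the disc $D^2$ in place of $M$ gives an attaching map $\alpha_0$. In that case the boundary map restricts to $\pm\nabla$, so $\nabla\alpha_0=0$. The characteristic map $(D^2,S^1)\to(M,S^1)$ has degree $4$ on the circle and degree $1$ on the quotient. Naturality then gives $\alpha=4\alpha_0$. Hence $\nabla\alpha=0$, and $\nabla$ extends to an equivariant map $g:Q\to S^1$. Consequently
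\[
b=\pm4g+\theta\circ\mathrm{top}\qquad\text{for some }\theta\in[S^\sigma,S^0]^{C_2}.
\]
By (F3), $\Phi b$ has degree $\pm4$. So the degree of $\Phi\theta$ is divisible by $4$.

Now use the cofiber sequence $C_{2+}\to S^0\to S^\sigma$. The restriction $\pi_1^{C_2}S^0\to\pi_1S^0$ is onto, so this sequence identifies $[S^\sigma,S^0]^{C_2}$ with the augmentation ideal of the Burnside ring of $C_2$. That ideal is infinite cyclic on $2-[C_2]$, which has fixed point degree $2$. Hence $\theta$ is divisible by $2$, and so is $b$.

For (a), the difference $\mu T-\mu$ vanishes on $S^0\wedge V$, so it equals $\psi\circ(\beta\wedge\id)$ for some $\psi:\Sigma V\to V$. It also vanishes on $V\wedge S^0$, which forces $\psi\circ\Sigma\iota\in4\pi_1V=0$. Thus $\psi=c\circ\Sigma\beta$ for some $c\in\pi_2V$.

Finally, regard $g$ as a map $V\wedge V\to S^1$. It satisfies $gT=g$, and it agrees with $\beta\mu$ on $S^0\wedge V$. We have $[V,S^0]=\{0,\eta\beta\}$, where $\eta$ is the Hopf map. So $\beta\mu-g$ is either $0$ or $\eta(\beta\wedge\beta)$. Both are invariant under $T$, because $2\eta=0$.
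\end{proof}

Let $y$ be a virtual complex bundle of rank $0$. A \emph{$V$-orientation} of $y$ is a class in $h^0(Y;S^y\wedge V)$ that restricts to a generator of $\pi_0V$ on each fiber. Multiplication by such a class is an equivalence of local systems $V\simeq S^y\wedge V$. The next lemma applies the familiar device of killing an obstruction by the Leibniz rule.

\begin{lemma}\label{double}
Let $Y$ be a finite CW complex and $m\ge1$. If $y$ is $V$-orientable on the $m$-skeleton of $Y$, then $4y$ is $V$-orientable on the $2m$-skeleton.
\end{lemma}

\begin{proof}
Let $A\subset A'$ be the two skeleta, and let $\partial:h^0(A;E)\to h^1(A',A;E)$ be the coboundary. Put $U=(A\times A')\cup(A'\times A)$. The pair $(A'\times A',U)$ is $(2m+1)$-connected and $\dim A'\le2m$. So the diagonal of $A'$ deforms, relative to $A$, to a map $\Delta':A'\to U$, and this deformation is unique up to homotopy. For any coefficients, excision gives
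\[
h^1(U,A\times A)=h^1(A\times A',A\times A)\oplus h^1(A'\times A,A\times A).
\]
For $x\in h^0(A;E)$ and $z\in h^1(A',A;E')$, regard $x\times z$ as an element of the first summand, and define
\[
x\cdot z=\Delta'^*(x\times z)\in h^1(A',A;E\wedge E').
\]
This product is biadditive and natural in $E$ and $E'$.

The first component of $\partial(x\times x)$ is $x\times\partial x$. Swapping both the spaces and the coefficients fixes $x\times x$ and exchanges the two summands. By uniqueness of the deformation, we obtain
\begin{equation}\label{leibniz}
\partial(x\wedge x)=(1+T)(x\cdot\partial x).
\end{equation}

Take $E=S^y\wedge V$. The swap on $S^y\wedge S^y$ is homotopic to the identity, because $y$ is complex and the unitary group $U(2)$ is connected. Write $x^2=\mu(x\wedge x)$. Then \eqref{leibniz} and Lemma~\ref{moore}(a) give
\begin{equation}\label{square}
\partial(x^2)=(\mu+\mu T)(x\cdot\partial x)=2\mu(x\cdot\partial x)+c(\beta x\cdot\beta\partial x).
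\end{equation}

Let $u$ be the given orientation, and put $v=u^2$. Since $4\mu=0$ and $2c=0$, equation \eqref{square} shows that $2\,\partial v=0$. Since $\beta\mu T=\beta\mu$, it also shows that $\beta\partial v=2\beta\mu(u\cdot\partial u)$ is divisible by $2$.

Now apply \eqref{square} to $x=v$, with $2y$ in place of $y$. The first term vanishes because $2\,\partial v=0$. The second vanishes because $\beta\partial v$ is divisible by $2$ and $2c=0$. So $v^2$ extends over $A'$. The extension generates each fiber, since it does so at the vertices.
\end{proof}

\begin{lemma}\label{orient}
For each $j\ge1$ there is an integer $p$ with $1\le p\le2^{d+5}d\,j^{2/3}$ such that $S^p\wedge V\simeq S^{pL}\wedge V$ as local systems on $B_{2j}$.
\end{lemma}

\begin{proof}
Let $m=\lceil j^{2/3}\rceil\le j$ and $y=L\otimes\mathbb C-1\in K^0(B_{2j})$. Restrict $y$ to $B_{2m}$, and extend it back to $B_{2j}$ by the stable retraction of Lemma~\ref{split}(a). Call the result $y'$, and put $y''=y-y'$.

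By Lemma~\ref{order}, $y'$ is killed by $2^{\nu_{2m}}$, and $2^{\nu_{2m}}\le2^{d+1}dm\le2^{d+2}d\,j^{2/3}$. The class $y''$ vanishes on $B_{2m}$, so it is trivial on the $m$-skeleton by Lemma~\ref{split}(b).

Let $q=4^i$ be the least power of $4$ with $q\ge2^{d+2}d\,j^{2/3}$. Then $qy'=0$. Also $q\ge4d^2j^{2/3}$, so $2^im\ge2dj$. By (F1) and $i$ applications of Lemma~\ref{double}, the class $qy=qy''$ is $V$-orientable on all of $B_{2j}$. Since $S^{qy}=S^{2qL-2q}$, we may take $p=2q$.
\end{proof}

\subsection{From $2j$ particles to $N$ particles}

The stable retraction of Lemma~\ref{split} extends classes with constant coefficients, but it does not apply to twisted classes such as $a$. We therefore encode the orientation in a class with constant coefficients. This class is a fiberwise version of the geometric Hopf invariant of \citet{cr}, which measures the failure of a stable map to commute with diagonals.

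\begin{lemma}\label{hopf}
Let $1\le j\le N/2$ and $p\ge1$. Suppose that $S^p\wedge V\simeq S^{pL}\wedge V$ on $B_{2j}$. Then $a^s$ is divisible by $2$ in $h^0(B_N;S^{sL})$, where
\[
s=2dj+1+(p+1)\lceil dN/j\rceil .
\]
\end{lemma}

\begin{proof}
Put $Y=B_{2j}$ and $k=2dj+1$. We use local systems of genuine $C_2$-spectra. The group $C_2$ acts trivially on the base spaces, ordinary spectra are given the trivial action, and $\Nm$ and $\Phi$ are applied fiberwise.

\textbf{a. The Hopf invariant.}
Suspending the hypothesis gives a stable equivalence $\varphi:S^p\wedge M\to S^{pL}\wedge M$ over $Y$. Its source and target come from bundles of pointed spaces, so they have equivariant diagonals
\[
\Delta_0:S^p\wedge M\to\Nm(S^p\wedge M),\qquad
\Delta_L:S^{pL}\wedge M\to\Nm(S^{pL}\wedge M).
\]
Consider the difference
\begin{equation}\label{difference}
\Delta_0-(\Nm\varphi)^{-1}\circ\Delta_L\circ\varphi .
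\end{equation}
Its source and target are constant local systems. Restrict it to the bottom cell $S^{p+1}\subset S^p\wedge M$, and desuspend $p+1$ times. The result is a class
\[
\zeta\in[\Sigma^\infty_+Y,\,W^{C_2}],\qquad W=S^{(p+1)\sigma}\wedge\Nm V .
\]
The term $\Delta_0$ contributes $a_\sigma^{p+1}\wedge\Nm\iota$ to $\zeta$, where $a_\sigma:S^0\to S^\sigma$ is the inclusion.

Under the natural equivalence in (F3), both terms of \eqref{difference} induce the identity on geometric fixed points. So $\zeta$ maps to zero in $[\Sigma^\infty_+Y,(S^{\infty\sigma}\wedge W)^{C_2}]$.

The quotient $S^{\infty\sigma}/S^{k\sigma}$ is built from free cells of dimension greater than $k$, and the underlying spectrum of $W$ is connective. The fixed point spectrum of $(S^{\infty\sigma}/S^{k\sigma})\wedge W$ is therefore $k$-connected. Since $\dim Y+1\le k$, the map
\[
[\Sigma^\infty_+Y,(S^{k\sigma}\wedge W)^{C_2}]\longrightarrow
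[\Sigma^\infty_+Y,(S^{\infty\sigma}\wedge W)^{C_2}]
\]
is injective. Hence $a_\sigma^k\zeta=0$.

\textbf{b. Extension to $B_N$.}
Compose $\zeta$ with the retraction of Lemma~\ref{split}(a). This gives $\zeta'\in[\Sigma^\infty_+B_N,W^{C_2}]$ with
\[
\zeta'|_Y=\zeta,\qquad a_\sigma^k\zeta'=0 .
\]

\textbf{c. Substitution of $L$ for $\sigma$.}
A local system of $C_2$-spectra on $B_N$ has an underlying local system of spectra on $B_N\times BC_2$. Pull the latter back along $(\id,w):B_N\to B_N\times BC_2$. This operation is exact and symmetric monoidal, and it commutes with restriction to $Y$. It sends $S^\sigma$ to $S^L$ and $a_\sigma$ to $a$.

It sends $\Nm V$ to a local system $R$ with fiber $V\wedge V$. The maps $\Nm\iota$ and $\Nm\mu$ give $R$ a unit $1_R$ and a unital product $*$. The class $\zeta'$ becomes a class
\[
z\in h^0(B_N;S^{(p+1)L}\wedge R)\qquad\text{with}\qquad a^kz=0 .
\]

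We now compute $z|_Y$. The diagonal of $S^{pL}$ is the map
\[
\id\wedge a_{pL\otimes\sigma}:S^{pL}\to S^{pL}\wedge S^{pL\otimes\sigma}.
\]
The substitution turns $pL\otimes\sigma$ into $p(L\otimes L)$. This is a trivial bundle of positive rank, so its Euler class vanishes. Thus $\Delta_L$ becomes null, and only the first term of \eqref{difference} survives. We conclude that $z|_Y=a^{p+1}1_R$.

\textbf{d. Iteration.}
Put $e=a^{p+1}1_R-z$. It vanishes on $Y$, so by Lemma~\ref{split}(b) it vanishes on the $j$-skeleton of $B_N$. Since $a^kz=0$, we have
\[
a^ke=a^{k+p+1}1_R .
\]
Define $e_1=e$ and $e_{i+1}=e*e_i$. Up to reordering the factors $S^L$,
\[
a^ke_{i+1}=(a^ke)*e_i=a^{p+1}a^ke_i,
\qquad\text{and so}\qquad a^ke_i=a^{k+i(p+1)}1_R .
\]
By cellular approximation of the diagonal, a product of $i$ classes that vanish on the $j$-skeleton vanishes on the skeleton of dimension $i(j+1)-1$. For $i=\lceil dN/j\rceil$, (F1) therefore gives $e_i=0$. Hence $a^s1_R=0$.

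Finally, apply the substitution to the cofiber sequence in Lemma~\ref{moore}(b). By exactness, $a^s$ lies in the image of the map induced by $\Sigma^{-1}b$. That map is divisible by $2$, so $a^s$ is too.
\end{proof}

\subsection{From a stable section to a section}

When the rank of a bundle is much smaller than the dimension of the base, a vanishing Euler class need not produce a nowhere zero section. We close this gap at a logarithmic cost. The argument repeatedly takes the fiber of the stabilization map, a device also found in the theory of completion with respect to stable homotopy \citep{carlsson}.

\begin{lemma}\label{unstable}
Let $\xi$ be a real vector bundle of rank at least $3$ on a CW complex of dimension at most $n$, where $n\ge1$. If $a_\xi=0$, then $r\xi$ has a nowhere zero section for $r=\lceil\log_2n\rceil+1$.
\end{lemma}

\begin{proof}
All constructions are fiberwise. Let $F_l$ be the unit sphere bundle of $l\xi$, and let $f:F_l\to F_{l+1}$ be the inclusion. There are natural cofiber sequences
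\[
\Sigma^{-1}S^{l\xi}\to\Sigma^\infty_+F_l\xrightarrow{\epsilon}S^0 .
\]
On the first terms, $f$ induces multiplication by $a_\xi$, which is null. Hence $\Sigma^\infty_+f\simeq t\circ\epsilon$ for some map $t:S^0\to\Sigma^\infty_+F_{l+1}$. On each fiber, $t$ is homotopic to the inclusion of a point, as one sees by evaluating at a point of $F_l$.

We claim that for $1\le l\le r$, the inclusion $F_l\to F_r$ factors up to homotopy through a fibration $G_l$ with $2^{r-l}$-connected fibers. For $l=r$, take $G_r=F_r$.

Suppose that $g:F_{l+1}\to G_{l+1}$ and $G_{l+1}\to F_r$ have been constructed. Let $C$ be the cofiber of $\Sigma^\infty_+g\circ t$. Define $G_l$ as the homotopy fiber of the natural map $G_{l+1}\to\Omega^\infty C$ over the zero section. On each fiber this map is the stabilization $G\to\Omega^\infty\Sigma^\infty G$ of a pointed space $G$. If $G$ is $c$-connected, the Freudenthal theorem shows that its homotopy fiber is $2c$-connected. So $G_l$ has the required connectivity.

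The composite $F_l\to G_{l+1}\to\Omega^\infty C$ is null, because its adjoint factors through $\Sigma^\infty_+g\circ t$. Thus $gf$ lifts to $G_l$, which proves the claim.

The fibers of $G_1$ are $n$-connected, so $G_1$ has a section. Its image in $F_r$ is a nowhere zero section of $r\xi$.
\end{proof}

\subsection{Completion of the proof}

\textbf{(Restate) Lemma~\ref{support}.}
There are $K\le C_dN^{3/4}\log^2N$ smooth real AS functions on $\R^{N\times d}\setminus\Omega$ with no common zero, where $C_d=2^{\mathcal O(d)}$.

\begin{proof}
For $N=2$, use the $d$ coordinates of $X_1-X_2$. For $N\ge3$, put $j=\lfloor N^{3/4}/2\rfloor\ge1$. By Lemmas~\ref{orient} and~\ref{hopf}, we have $a^s=2x$ on $B_N$ for some class $x$ and some
\[
s\le2dj+1+\bigl(2^{d+5}d\,j^{2/3}+1\bigr)\lceil dN/j\rceil
=\mathcal O\bigl(d^22^dN^{3/4}\bigr).
\]
Let $s'=s(\nu_N+1)+1$. By Lemma~\ref{order},
\[
a^{s'}=x^{\nu_N+1}\cdot2^{\nu_N+1}a=0 .
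\]
Apply Lemma~\ref{unstable} to $\xi=s'L$ with $n=dN$, using (F1). It gives a nowhere zero section of $KL$ on $B_N$, where
\[
K=s'\bigl(\lceil\log_2(dN)\rceil+1\bigr)\le2^{\mathcal O(d)}N^{3/4}\log^2N .
\]
Normalize this section to unit length. Since $B_N$ is a smooth manifold, there is a smooth section within distance $1/2$ of it everywhere, and that section is still nowhere zero. Its $K$ components, pulled back to $\R^{N\times d}\setminus\Omega$, are the required functions.
\end{proof}

\end{document}
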